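# What Deontic Meta-Rules Can Enforce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-rules speak about the text of norms, whereas constitutional guarantees concern their effects. Olivieri, Governatori, Cristani, Rotolo and Sattar observed that a ban on a rule can be evaded by splitting the rule in two. We ask which guarantees a set of meta-rules can enforce, in the sense that every law is brought into compliance and every compliant law keeps its effects.

We answer the question for acyclic laws with rules of bounded length, applied to complete cases, and for guarantees that are stable under positive redefinition of the circumstances. There are two contributions. First, we characterise the guarantees that can be enforced by running the law on a fixed number of censored versions of the case. Each of them is enforced by polynomially many meta-rules with one level of nesting. Second, we show that reading the text of the law enforces nothing more at feasible cost. Every other stable guarantee needs constitutions of exponential size if they are neutral about the legislator's vocabulary, and this bound is unconditional. Without neutrality it needs superpolynomial size unless NP ⊆ P/poly. Both bounds hold for any depth of nesting and any notion of conflict, provided the proof conditions are first-order.

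## 1 Introduction and Background

Rule-based models of law treat a norm as a conditional that attaches a legal effect to a description of a case. Legal systems also contain norms about norms, which enact, annul, require or prohibit legislation. Defeasible Logic has been extended several times to represent them [16, 23], most fully in the Defeasible Deontic Logic with Meta-Rules of Olivieri et al. [19]. There a rule may be the premise or the conclusion of another rule, and all conclusions can be computed in polynomial time.

The purpose of a meta-norm is usually to control effects. The Italian ban on capital punishment, one of the examples of [19], is meant to apply however a statute is worded. Conflicts between rules, on the other hand, are defined by their wording. Suppose a constitution blocks both $a\Rightarrow_{\mathsf O}b$ and $a\Rightarrow_{\mathsf O}\neg b$, in order to leave people free with respect to $b$. A legislator can still enact
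$$a\Rightarrow_{\mathsf O}c\qquad\qquad \mathsf Oc\Rightarrow_{\mathsf O}b .$$
Olivieri et al. give this example and ask whether such a system can be called indifferent about $b$ [19, Section 3].

One could respond with a finer notion of conflict, with variables, or with meta-rules about meta-rules. This paper determines how far such responses can go.

We call a theory a *constitution* if it receives the text of a law and the facts of a case, and derives the obligations in force. It *enforces* a guarantee if its results satisfy the guarantee for every law, and agree with the law whenever the law itself satisfies the guarantee.

One method of enforcement makes no use of the wording. The circumstances of a case come in finitely many sorts, for example medical and financial. The method runs the law on the versions of the case in which some sorts are erased, and combines the results by a fixed table. We call this enforcement by *trial runs*.

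Our main result (Theorem 2) is that, for stable guarantees and the laws described in the abstract, trial runs achieve everything that small constitutions achieve. If trial runs cannot enforce a guarantee, every neutral constitution that enforces it has size exponential in the vocabulary. If NP ⊄ P/poly, dropping neutrality does not bring the size down to a polynomial.

Bans, deontic indifference and equal treatment fall on the feasible side. The principle that a more aggravated case is never treated more leniently falls on the other.

## 2 Synopsis and Structure of the Paper

The argument has three steps:

- We turn the failure of trial runs into a combinatorial obstruction.
- We implement trial runs with meta-rules.
- We show that an obstruction defeats every small constitution.

Section 3 motivates the model, and Section 4 recalls the logic. Section 5 defines guarantees and carries out the first step. Section 6 contains the other two steps and the main theorem. Section 7 discusses earlier work and the sources of our techniques, and Section 8 records what remains open.

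## 3 The Conceptual Framework

A constitution mentions a few facts and effects by name, such as sex, or the duty to pay a fine. It cannot list the circumstances that future statutes will find relevant, although it can refer to sorts of circumstances. Nor can it foresee the intermediate concepts that statutes will define. Typical guarantees are the following.

- **G1 (Indifference).** Where the named fact $a$ holds, $b$ is neither obligatory nor forbidden. A ban on an effect has the same form.
- **G2 (Equal treatment).** Cases that differ only in a named protected fact have the same outcome.
- **G3 (Purpose limitation).** The deontic status of $b$ depends only on circumstances of specified sorts.
- **G4 (A fortiori).** Adding aggravating circumstances never removes the obligation $\mathsf Ob$.
- **G5 (No reversal).** If $b$ is obligatory in some case, it is forbidden in none.
- **G6 (Separation).** The status of $b$ may depend on medical circumstances or on financial ones, but not on both.

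*Abstract review* examines a law in isolation and declares it valid or invalid. *Concrete review* sees the law together with a case, and determines the outcome of that case. We shall see that exact abstract review is infeasible for every non-trivial guarantee.

Concrete review is harder to rule out, because it does not have to discover whether the law is compliant. To enforce G1, it can suppress the offending obligation whenever it arises. Thus the coNP-hardness of checking compliance does not show that enforcement is hard.

Finally, a constitution written with variables treats alike all circumstances of one sort, and all intermediate concepts. We call this *neutrality*. A neutral constitution can still inspect how the rules of a law are connected, follow chains of any length, and simulate the law.

## 4 Defeasible Deontic Logic with Meta-Rules

We recall what we need from [15, 19]. A theory $(F,R,>)$ consists of facts, rules and a binary superiority relation. A *standard rule* has the form $A\hookrightarrow_\Box C$.

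- The arrow is $\Rightarrow$ (defeasible rule) or $\leadsto$ (defeater).
- The mode $\Box$ is $\mathsf C$ (constitutive), $\mathsf O$ (obligation) or $\mathsf P$ (permission).
- $A$ is a set of plain literals $l$ and deontic literals $\mathsf Ol,\neg\mathsf Ol,\mathsf Pl,\neg\mathsf Pl$.
- $C$ is a plain literal or, in a defeasible obligation rule, a chain $c_1\otimes\dots\otimes c_k$.

A *meta-rule* may also contain rules and their negations. The tags $+\partial_\Box l$ and $-\partial_\Box l$ say that $l$ is proved, respectively refuted, with mode $\Box$. Similar tags say whether a rule is in force. The complement of $l$ is ${\sim}l$.

A rule is *applicable* for an element of its head if it is in force, its antecedents are established, and each earlier element $c$ of its chain has $+\partial_{\mathsf O}c$ and $+\partial_{\mathsf C}{\sim}c$. The antecedent $\neg\Box l$ is established by $-\partial_\Box l$. The rule is *discarded* if one of these requirements has the opposite tag.

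We derive $+\partial_\Box l$ if a defeasible rule of mode $\Box$ is applicable for $l$, and every attacker is either discarded or inferior to an applicable defender.

| Mode | Attackers: rules for ${\sim}l$ of mode | Defenders: rules for $l$ of mode |
|---|---|---|
| $\mathsf C$ | $\mathsf C$ | $\mathsf C$ |
| $\mathsf O$ | $\mathsf O,\mathsf P$ | $\mathsf O$ |
| $\mathsf P$ | $\mathsf O$ | $\mathsf O,\mathsf P$ |

In addition, facts are proved with mode $\mathsf C$ and block their complements, and obligation implies permission. The conditions for negative tags are the duals of these. No item receives both a tag and its opposite [19].

The members of $R$ are in force. Another rule comes into force if an applicable defeasible constitutive meta-rule concludes it and no conflict stands in the way. The *simple* and *cautious* variants of [19] differ in their conflicts. In both, a conflict either arises between rule expressions with equal antecedents whose heads have equal or complementary elements, or is inherited by meta-rules from the rules in their heads.

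Our lower bounds use only the following property.

**Definition 1 (First-order proof conditions).** Represent $K=(R,>)$ by a finite structure of polynomial size over a fixed signature. Its elements are the literals and rule expressions of $K$, with their complements and modal forms, and the positions in chains. Its relations describe the composition of rules, superiority and conflict, and are preserved by renaming atoms and labels.

A logic has *first-order proof conditions* if its conclusions arise in stages as follows. For each of finitely many tags, a fixed first-order formula says which elements receive the tag at the next stage. The formula may refer to the structure, the facts, and the tags already assigned. Tags are never withdrawn.

The conditions of [19] have this form in both variants. The form is unaffected by deeper nesting. It is also unaffected by a change of conflict relation, however hard that relation is to compute. *All lower bounds below concern an arbitrary fixed logic with first-order proof conditions.*

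## 5 Guarantees and Constitutions

### 5.1 Basics

Fix a finite set $P$ of named facts, a finite set $E$ of named effects, a number $q\ge1$ of sorts, and a bound $r\ge4$. Write $[q]=\{1,\dots,q\}$. The *vocabulary of size $n$* consists of the following disjoint sets of atoms: $P$, $E$, a set $X_s$ of $n$ *circumstances* for each sort $s$, and a set $Y$ of $n$ *intermediate concepts*. Put $X=\bigcup_sX_s$.

**Definition 2 (Law).** A *law* is a set of standard rules over the vocabulary, with an acyclic superiority relation. Antecedents and chains have at most $r$ elements, and heads use only atoms of $Y\cup E$. The rules are *acyclic*: the atoms can be ordered so that each atom in a head comes after the atoms of the antecedent and of the earlier chain positions.

A *case* is a pair $(a,x)$ with $a\subseteq P$ and $x\subseteq X$. It supplies as facts the atoms of $a\cup x$ and the negations of the other atoms of $P\cup X$. Its *outcome* is the set of literals $l$ over $E$ with $+\partial_{\mathsf O}l$.

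Induction along the order of the atoms shows that a law either proves or refutes each literal in each mode. Outcomes are consistent, because a maximal applicable obligation rule for $l$ or ${\sim}l$ blocks the opposite obligation.

A *profile* assigns a consistent outcome to each $a\subseteq P$. Let $B$ be the finite set of profiles. A *behaviour* over a finite set $Z$ of sorted circumstances is a function $f\colon2^Z\to B$. Thus a law $L$ has a behaviour $f_L$ over $X$.

A *substitution* $\sigma$ replaces each circumstance by a formula built with $\wedge,\vee,\top,\bot$ from circumstances of the same sort. It turns $f$ into the behaviour
$$x\mapsto f(\{p: x\models\sigma(p)\}).$$
It is *simple* if every $\sigma(p)$ is an atom, $\top$ or $\bot$.

**Definition 3 (Guarantee).** A *guarantee* is a non-empty class $\mathcal G$ of behaviours closed under simple substitutions. Its members are said to *comply*. It is *stable* if it is closed under all substitutions.

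Adding or removing irrelevant circumstances does not affect compliance, and we do so without comment. Every guarantee contains a constant behaviour.

**Example 1.** A *comparative condition* says that, for all $x^1,\dots,x^k$ satisfying certain inclusions $x^i\cap X_s\subseteq x^j\cap X_s$, the tuple $(f(x^1),\dots,f(x^k))$ lies in a given subset of $B^k$. Substitutions preserve such inclusions. Hence every satisfiable set of comparative conditions, finite or infinite, defines a stable guarantee. G1–G6 are of this kind.

A *provision* is a possible rule $\alpha$ of a law, or a pair $(\alpha,\beta)$ expressing $\alpha>\beta$. We identify rules with their contents, so there are polynomially many provisions. Each provision $\pi$ has an atom $[\pi]$, read as "$\pi$ has been promulgated". A law supplies the fact $[\pi]$ for each of its provisions and $\neg[\pi]$ for all others.

**Definition 4 (Enforcement).** A *constitution* is a pair $K=(R,>)$ of rules, possibly meta-rules, and a superiority relation. It may use atoms of its own. Its size $|K|$ is its number of symbols. Let $K_L(x)(a)$ be the outcome that $K$ derives from the facts supplied by the law $L$ and the case $(a,x)$. We say that $K$ *enforces* $\mathcal G$ on a vocabulary if, for every law $L$ over it,

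1. (*soundness*) $K_L\in\mathcal G$;
2. (*transparency*) $K_L=f_L$ whenever $f_L\in\mathcal G$.

**Definition 5 (Neutrality).** The group $\Gamma=\mathrm{Sym}(X_1)\times\dots\times\mathrm{Sym}(X_q)\times\mathrm{Sym}(Y)$ acts on the vocabulary and on the atoms $[\pi]$, fixing $P$ and $E$ pointwise. A constitution is *neutral* if this action extends to an action on its atoms and labels that maps the constitution onto itself.

### 5.2 Trial Runs

For $S\subseteq[q]$, let $x_S$ consist of the circumstances in $x$ whose sort belongs to $S$. A *cube* is a map $c\colon2^{[q]}\to B$, regarded as a behaviour over one circumstance of each sort. Its *face* at $T\subseteq[q]$ is the cube $c^T(S)=c(S\cap T)$. The *cube of $f$ at $x$* is
$$c_{f,x}(S)=f(x_S).$$
Faces and cubes are obtained by simple substitutions, so they inherit compliance.

**Definition 6 (Trial runs).** For a map $\Phi$ from cubes to profiles, put $(\Phi f)(x)=\Phi(c_{f,x})$. A guarantee $\mathcal G$ is *enforceable by trial runs* if, for some $\Phi$, we have $\Phi f\in\mathcal G$ for all $f$, and $\Phi f=f$ for all $f\in\mathcal G$.

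Evaluating $\Phi f_L$ takes $2^{q+|P|}$ runs of the law, whatever the size of the vocabulary. Two properties govern its existence.

**Definition 7 (Locality and completion).** A guarantee $\mathcal G$ is *local* if a behaviour complies whenever all its cubes do. It has *completion* if the following holds for every $T\subseteq[q]$ and every cube $c$: if $c^U\in\mathcal G$ for all $U\subsetneq T$, then the value $c(T)$ can be changed so that $c^T\in\mathcal G$.

**Lemma 1.** *A local guarantee with completion is enforceable by trial runs.*

*Proof.* Fix an order on $B$. Given a cube $c$, let $\mathrm{ess}(T)$ be the set of $s\in T$ on which the restriction of $c$ to $2^T$ depends. Define a cube $\hat c$ by induction on $|T|$.

- If $\mathrm{ess}(T)\ne T$, put $\hat c(T)=\hat c(\mathrm{ess}(T))$.
- Otherwise, put $\hat c(T)=c(T)$ if this makes $\hat c^{\,T}$ comply. If it does not, take the first profile that does.

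The value $\hat c(T)$ depends only on the restriction of $c$ to $2^T$. If that restriction is independent of $s$, then so is the restriction of $\hat c$. Indeed, for $S\subseteq T$ we then have $\mathrm{ess}(S)=\mathrm{ess}(S\setminus\{s\})$, and $\hat c(S)=\hat c(\mathrm{ess}(S))$ always holds.

By induction, $\hat c(T)$ is defined and $\hat c^{\,T}$ complies. In the first clause $\hat c^{\,T}$ equals a smaller face, and in the second a suitable profile exists by completion. Another induction gives $\hat c=c$ when $c$ complies.

Put $\Phi(c)=\hat c([q])$. The observations on dependence give $\Phi(c^T)=\hat c(T)$. Since $c_{f,x_T}=(c_{f,x})^T$, the cube of $\Phi f$ at $x$ is $\widehat{c_{f,x}}$. Locality now gives $\Phi f\in\mathcal G$. If $f\in\mathcal G$, then $(\Phi f)(x)=c_{f,x}([q])=f(x)$. ∎

### 5.3 Obstructions

To defeat a constitution, we use a law and several cases on which its outcomes jointly violate the guarantee. From each single case, the law will look like a compliant one. Each case will hold the keys to some parts of the law and carry no information about the key to another part.

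For G4 the cases must also be comparable by inclusion, and the larger one must not reveal the key held by the smaller. The following encoding achieves this.

A *square* is a set of four circumstances of one sort, its *corners*, indexed by $\mathbb Z_4$. A subset of a square has one of four shapes:

- *low*, if it is empty;
- a *vertex* $\{u\}$, whose *diagonal* is $u\bmod2$;
- an *edge* $\{u,u+1\}$, whose *direction* is $u\bmod2$;
- *high*, if it contains two opposite corners.

The reflection $v\mapsto2u-v$ fixes the vertex $\{u\}$, preserves all diagonals and inverts all directions. The reflection $v\mapsto2u+1-v$ fixes the edge $\{u,u+1\}$, preserves all directions and inverts all diagonals.

A *board* consists of $m$ disjoint squares of one sort, indexed by $[m]$. A set $x$ of circumstances gives two *readings* of a board, both partial maps from $[m]$ to $\{0,1\}$. One lists the diagonals of the squares where $x$ is a vertex. The other lists the directions of the squares where $x$ is an edge. A *channel* is a board together with a choice of one reading.

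We call $x$ *blind* to a channel if every square of its board has a reflection that fixes $x$, inverts the chosen reading and preserves the other one.

Suppose channels $1,\dots,d$ are given. A *gauge* specifies, for each channel, an upward-closed family of *large* subsets of $[m]$ that contains $[m]$ and excludes $\emptyset$. If $d\ge2$, we require that the complement of a set that is not large for channel 1 be large for channel 2.

A *test* for a channel is a set of *accepted* partial maps from $[m]$ to $\{0,1\}$, closed under restriction. A *key* is an accepted total map. A test is *void* if it accepts no map with large domain.

Given a gauge and tests $A=(A_1,\dots,A_d)$, the *summary* of $x$ is the following list of bits:

- for each board, whether some square is high, and whether some square is low;
- for each channel, whether its reading has large domain, whether it is total, and whether it is accepted.

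A *pattern* consists of a fixed number of boards and channels, a finite set $Z$ of further circumstances, and a function $\Psi$, none of which depends on $m$. For every $m$, gauge and tests, it defines the behaviour
$$f_A(x)=\Psi(x\cap Z,\ \text{summary of }x).$$

**Definition 8 (Obstruction).** An *obstruction* for $\mathcal G$ consists of a pattern, a finite set $I$, and, for each $i\in I$, a channel $b(i)$ and a profile $v_i$. For all $m$ and all $w_1,\dots,w_d\in\{0,1\}^m$, it provides jointly distributed random subsets $x^i$ ($i\in I$) of $Z$ and the boards. For every gauge and all tests, we require:

- **(O1)** If some test is void, then $f_A\in\mathcal G$.
- **(O2)** If $w_t$ is a key of $A_t$ for all $t\ne b(i)$, then $f_A(x^i)=v_i$.
- **(O3)** No $g\in\mathcal G$ has $g(x^i)=v_i$ for all $i\in I$.
- **(O4)** $x^i$ is blind to channel $b(i)$.
- **(O5)** The distribution of $x^i$ does not depend on $w_{b(i)}$.

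Conditions (O2)–(O4) must hold for every realisation of the random sets.

### 5.4 Formal Properties of Guarantees

Fix a sort $s$. Let $(h_j)_{j\in J}$ be behaviours over $Z$, let $W$ be a finite set of fresh circumstances of sort $s$, and let $\iota\colon2^W\to J$. The corresponding *switch* is the behaviour
$$y\cup x\mapsto h_{\iota(x)}(y)\qquad(y\subseteq Z,\ x\subseteq W).$$
We write $\langle h,h'\rangle$ for the switch on one circumstance that selects $h$ when it is absent and $h'$ when it is present.

**Definition 9 (Scale and trap).** A sequence $(h_0,\dots,h_k)$ is a *scale* if its switch complies for every $W$ and every monotone $\iota\colon2^W\to\{0,\dots,k\}$. A sequence $(h_0,h_1,h_2,h_3)$ is a *trap* if $(h_0,h_1,h_3)$ and $(h_0,h_2,h_3)$ are scales, but $\langle h_1,h_2\rangle\notin\mathcal G$.

**Example 2.** For G4, let $0$ and $1$ be constant behaviours without and with the obligation $\mathsf Ob$. Then $(0,1,0,1)$ is a trap.

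**Lemma 2.** *A guarantee with a trap has an obstruction.*

*Proof.* Take one board of the trap's sort. Channel 1 reads diagonals and channel 2 reads directions. Define $\iota(x)$ by the first clause that applies:

1. If some square is high, $\iota(x)=3$.
2. If some square is low, $\iota(x)=0$.
3. If reading 1 has large domain, $\iota(x)$ is $1$ if $A_1$ accepts that reading, and $0$ otherwise.
4. Otherwise, $\iota(x)$ is $2$ if $A_2$ accepts reading 2, and $3$ otherwise.

Let $f_A$ be the switch of $(h_0,h_1,h_2,h_3)$ by $\iota$.

The map $\iota$ is monotone. Let $x\subseteq x'$. If clause 1 or 2 applies to $x$, or clause 1 to $x'$, then $\iota(x)\le\iota(x')$ is immediate. Otherwise both sets consist of vertices and edges, and $x'$ results from extending some vertices to edges. Thus reading 1 is restricted and reading 2 is extended. Clause 4 cannot give way to clause 3. Within clause 3 acceptance persists, and within clause 4 rejection persists. Hence $\iota(x)\le\iota(x')$.

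If $A_1$ is void, $\iota$ omits the value 1. In clause 4, reading 2 has large domain, so if $A_2$ is void, $\iota$ omits the value 2. Either way $f_A$ is a monotone switch of a scale, which proves (O1).

Given $w_1,w_2$, square $j$ has exactly two pairs consisting of a vertex with diagonal $w_1(j)$ and an edge with direction $w_2(j)$ that contains it. Choose one pair uniformly, independently for each square. Let $x$ be the union of the chosen vertices and $x'\supseteq x$ the union of the chosen edges. For every $y\subseteq Z$ use two indices:

- the set $y\cup x$, with channel 2 and profile $h_1(y)$;
- the set $y\cup x'$, with channel 1 and profile $h_2(y)$.

Clauses 3 and 4 give (O2), and the two reflections give (O4). The two pairs in a square use both vertices of the diagonal and both edges of the direction. So the distribution of $x$ depends only on $w_1$, and that of $x'$ only on $w_2$, which is (O5).

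Finally, suppose $g$ takes all the prescribed values. Substitute $\top$ for the atoms of $x$, one new circumstance for those of $x'\setminus x$, and $\bot$ for the other corners. The result is $\langle h_1,h_2\rangle$, so $g\notin\mathcal G$. ∎

In the absence of traps, the freedom to switch monotonically grows into the freedom to switch arbitrarily.

**Lemma 3.** *Suppose $\mathcal G$ has no trap of sort $s$. If $(u,u_j)$ is a scale of sort $s$ for every $j$ in a non-empty set $J$, then every switch of sort $s$ among $u$ and the $u_j$ complies.*

*Proof.* For behaviours $u,v$, let $\mathcal S(u,v)$ be the class of behaviours $h$, over any circumstances, for which $(u,h,v)$ is a scale. Its members comply. We first show that it is closed under all switches.

Let $h\in\mathcal S(u,v)$, let $\iota$ be monotone, and let $h^\iota$ be the switch of $(u,h,v)$ by $\iota$. Then $h^\iota\in\mathcal S(u,v)$. Indeed, the switch of $(u,h^\iota,v)$ by a monotone $\iota'$ is the switch of $(u,h,v)$ by the monotone map
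$$x\cup x'\mapsto\begin{cases}\iota(x)&\text{if }\iota'(x')=1,\\ \iota'(x')&\text{otherwise.}\end{cases}$$

Now let $g,h\in\mathcal S(u,v)$. The switch of $(u,\langle g,h\rangle,v)$ by a monotone $\iota$ equals $\langle g^\iota,h^\iota\rangle$. It complies, since otherwise $(u,g^\iota,h^\iota,v)$ would be a trap. Hence $\langle g,h\rangle\in\mathcal S(u,v)$. Induction on the number of switching circumstances gives closure under all switches.

If $(u,u_j)$ is a scale, both $u$ and $u_j$ belong to $\mathcal S(u,u_j)$, so all switches between them comply. Therefore $u$ and $u_j$ belong to $\mathcal S(u,u)$. The closure of $\mathcal S(u,u)$ finishes the proof. ∎

**Theorem 1 (Structure).** *A stable guarantee without an obstruction is local and has completion.*

*Proof.* By Lemma 2 there are no traps. Fix a behaviour $f$ and a sort $s$. For each set $y$ of circumstances of that sort, let $f_y$ be the behaviour over the other sorts obtained by fixing $y$. We claim:

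> $(*)$ $f$ complies if and only if every $\langle f_\emptyset,f_y\rangle$ complies. In that case, every switch among the $f_y$ complies.

Each $\langle f_\emptyset,f_y\rangle$ arises from $f$ by a simple substitution. Conversely, if it complies, stability makes $(f_\emptyset,f_y)$ a scale, since every monotone Boolean function has a formula in $\wedge,\vee,\top,\bot$. Lemma 3 then shows that all switches among the $f_y$ comply, and $f$ is one of them. This proves $(*)$.

Apply the first part of $(*)$ to each sort in turn. It reduces the compliance of $f$ to that of its cubes, so $\mathcal G$ is local. The second part, applied to each sort in turn, shows that $\mathcal G$ is closed under replacing circumstances by *arbitrary* Boolean functions of circumstances of the same sort.

Suppose completion fails for $c$ and $T$. Then $T\ne\emptyset$, because some constant behaviour complies. We construct an obstruction. For each $s\in T$, take a board of sort $s$, with a channel that reads diagonals. Put
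$$f_A(x)=c(\{s\in T:\text{reading $s$ is total and accepted by }A_s\}).$$
If $A_s$ is void, then $f_A$ arises from the compliant face $c^{T\setminus\{s\}}$ by a replacement of the kind just described. This gives (O1).

Let $I$ consist of the proper subsets $S$ of $T$. Put $v_S=c(S)$, and choose any $b(S)\in T\setminus S$. Let $x^S$ be empty on the boards outside $S$. On board $s\in S$, let it contain just the corner $w_s(j)$ of each square $j$. Conditions (O2), (O4) and (O5) are immediate.

For (O3), suppose a compliant $g$ had $g(x^S)=c(S)$ for all $S\subsetneq T$. Define $x^T$ in the same way. The cube of $g$ at $x^T$ complies, and it shows that the value $g(x^T)$ completes $c$ at $T$. This is a contradiction. ∎

## 6 Algorithms

We first implement trial runs. The constitution enacts one private copy of the law for each run and combines the outcomes.

**Lemma 4.** *If $\mathcal G$ is enforceable by trial runs, it is enforced by neutral constitutions of size polynomial in $n$. They use one level of nesting and work in both variants of [19].*

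*Proof.* A run is a pair $\theta=(a,S)$ with $a\subseteq P$ and $S\subseteq[q]$. For each run, take a fresh copy $p^\theta$ of every atom of the vocabulary. The constitution has three parts.

*Input.* For each circumstance $p$ with sort in $S$, include $p\Rightarrow_{\mathsf C}p^\theta$ and $\neg p\Rightarrow_{\mathsf C}\neg p^\theta$. Include $\Rightarrow_{\mathsf C}p^\theta$ for $p\in a$, and $\Rightarrow_{\mathsf C}\neg p^\theta$ for all remaining $p\in P\cup X$.

*Enactment.* Call $\alpha$ the *content* of the provisions $\alpha$ and $(\alpha,\beta)$. Let $\pi^\theta$ be the content of $\pi$, written with the copied atoms and with the extra antecedent $[\pi]$. Include the meta-rule
$$[\pi]\Rightarrow_{\mathsf C}\pi^\theta .$$
Put $(\alpha,\beta)^\theta>\pi^\theta$ whenever $\pi$ has content $\beta$.

*Output.* For each cube $c$, each $a\subseteq P$ and each $l\in\Phi(c)(a)$, include an obligation rule for $l$. Its antecedent says that the named facts are exactly $a$, and that every run $(a',S)$ has outcome $c(S)(a')$. Outcomes are described by literals $\mathsf Ol'^{\,\theta}$ and $\neg\mathsf Ol'^{\,\theta}$.

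This constitution is neutral and has polynomial size. No rule is negated. Copies of different provisions have different antecedents, and copies for different runs have heads over different atoms. Hence no conflict impedes an enactment. Copies of promulgated provisions come into force, and all other copies are discarded.

We claim that the atoms of run $(a,S)$ receive the tags that $L$ gives to their originals in the case $(a,x_S)$. This is clear for $P\cup X$, and we continue along the order of Definition 2. By induction, a promulgated copy is applicable or discarded at a position exactly when its content is. A copy with content $\beta$ is inferior to some promulgated copy with content $\alpha$ exactly when $\alpha>\beta$ in $L$. The proof conditions therefore agree.

All these tags are decided. So the output rules for the actual named facts and the cube $c_{f_L,x}$ are applicable, and the others are discarded. Since outcomes are consistent, $K_L=\Phi f_L$. ∎

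### 6.1 Computational Properties

For the lower bounds we must express the behaviours $f_A$ by laws.

A Boolean circuit of fan-in two becomes a law with one intermediate concept per gate. A conjunction takes one constitutive rule and a disjunction takes two. The gate $y=\neg y'$ takes the rules $\Rightarrow_{\mathsf C}y$ and $y'\Rightarrow_{\mathsf C}\neg y$. An atom is then proved when its gate is true and refuted otherwise. Rules $y\Rightarrow_{\mathsf O}l$ deliver the outcome. No priorities are needed.

For neutral constitutions, the tests will be systems of linear equations over $\mathbb F_2$. The next lemma collects standard facts about random systems (compare [4, 22]).

**Lemma 5.** *There is $\kappa>0$ such that, for all large $m$, there are triples $D_1,\dots,D_{40m}\subseteq[m]$ and bits $\beta_1,\dots,\beta_{40m}$ with the following properties.*

1. *Every assignment to at least $m/2$ variables violates an equation $\sum_{j\in D_\nu}z_j=\beta_\nu$ whose variables are all assigned.*
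2. *There are non-empty sets $\mathrm{Sol}(D)\subseteq\mathbb F_2^D$, for $|D|\le\kappa m$, whose members satisfy all equations with variables in $D$. If $D\subseteq D'$, restriction maps $\mathrm{Sol}(D')$ onto $\mathrm{Sol}(D)$.*

*Proof.* Choose the triples and bits independently and uniformly. For large $m$, a fixed assignment to at least $m/2$ variables violates each equation with probability at least $1/20$. Thus property 1 fails with probability at most $3^me^{-2m}$.

Let $1\le k\le m/2$ and $u=\lfloor7k/4\rfloor$. The probability that some $k$ triples cover at most $u$ variables is at most
$$\binom{40m}{k}\binom mu\Big(\frac um\Big)^{3k}\le\Big(\frac{40em}{k}\Big)^ke^{2k}\Big(\frac{2k}{m}\Big)^{5k/4}=\Big(C(k/m)^{1/4}\Big)^k,$$
where $C$ is an absolute constant. Choose $0<\gamma\le1/2$ with $C\gamma^{1/4}\le1/10$. The sum of these bounds over $k\le\gamma m$ is at most $1/9$. We can therefore fix a system with property 1 in which any $k$ triples, $1\le k\le\gamma m$, cover more than $7k/4$ variables. More than $k/2$ of those variables occur exactly once, so the sum of the $k$ left-hand sides has more than $k/2$ variables.

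Put $\kappa=\gamma/4$. For $|D|\le\kappa m$, consider the sets of at most $\gamma m/2$ equations whose left-hand sides sum to a form supported in $D$. These sets are closed under symmetric difference. Indeed, a difference has at most $\gamma m$ members, and its sum has at most $\gamma m/4$ variables, so it has at most $\gamma m/2$ members. Their sums thus form a vector space $U(D)$. Each member of $U(D)$ comes from exactly one such set, so the right-hand sides define a linear functional on $U(D)$.

Regard assignments on $D$ as linear functionals on the forms supported in $D$. Let $\mathrm{Sol}(D)$ consist of those that extend the functional on $U(D)$. If $D\subseteq D'$, the members of $U(D')$ supported in $D$ are exactly $U(D)$. So any $\lambda\in\mathrm{Sol}(D)$ agrees with the functional on $U(D')$ where both are defined, and the two have a common linear extension. This proves property 2. ∎

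Fix a pattern, and call a set large if it has at least $m/2$ elements. The *plain test* accepts the partial assignments that violate no equation $\sum_{j\in D_\nu}z_j=0$. It has the zero key. The *twisted test* uses the right-hand sides $\beta_\nu$ and is void.

When every channel has one of these tests, the following law has behaviour $f_A$.

- Each square has six intermediate concepts: low, high, two diagonal values and two direction values. For each of its sixteen subsets, a rule with four antecedents derives the appropriate one. Write $y^0_{t,j},y^1_{t,j}$ for the two value atoms of channel $t$ at square $j$.
- Each of $y^0_{t,j},y^1_{t,j}$ derives an atom $\mathit{def}_{t,j}$.
- For every equation $\nu$ of channel $t$, and every assignment $z$ to $D_\nu$ that violates it, there is an *equation rule*
$$\{y^{z_j}_{t,j}:j\in D_\nu\}\Rightarrow_{\mathsf C}\mathit{bad}_{t,\nu}.$$
- A circuit computes the outcome from $P$, $Z$ and the atoms low, high, *def* and *bad*.

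The circuit has size $O(m)$, since counting has linear-size circuits. So the law fits in the vocabulary of size $n$ with $m=\Theta(n)$, leaving $2m$ unused atoms in every $X_s$ and in $Y$. Let $L$ be this law with all tests plain. Let $L_t$ be the law in which test $t$ alone is twisted.

We use the following result on permutation groups [13, Theorem 5.2B].

> If $n>8$, $1\le k\le n/4$, and $H\le\mathrm{Sym}(n)$ has index less than $\binom nk$, then there is a set of fewer than $k$ points such that $H$ contains every even permutation that fixes each of those points.

**Lemma 6 (Indistinguishability).** *For every pattern there is $\varepsilon>0$ such that the following holds for large $n$. Let $K$ be neutral with $|K|<2^{\varepsilon n}$. Let $x$ be a subset of $Z$ and the boards that is blind to channel $t$. Then, in any case $(a,x)$, the laws $L$ and $L_t$ lead $K$ to the same conclusions about all literals fixed by $\Gamma$.*

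*Proof.* For each square $j$ of channel $t$, define an involution $\tau_j\in\Gamma$. It applies the reflection provided by blindness and exchanges $y^0_{t,j}$ with $y^1_{t,j}$. Where necessary it also exchanges private pairs of unused atoms, so that it is even on each $X_s$ and on $Y$. The $\tau_j$ move disjoint sets of vocabulary atoms, and hence commute. They fix the case, and they preserve the set of all rules of $L$ other than the equation rules of channel $t$.

Consider the structure of Definition 1, with the polynomially many input literals included. For an element $e$, put
$$D(e)=\{j:\tau_je\ne e\}.$$
Let $k=\lfloor\varepsilon n\rfloor$, where $\varepsilon\le1/4$. For large $n$, the orbit of $e$ has fewer than $2^{\varepsilon n}\le\binom nk$ elements. Apply the quoted result to the stabilisers of $e$ in the symmetric groups of the board's sort and of $Y$. We obtain fewer than $2k$ atoms such that every $\tau_j$ that avoids them fixes $e$. Thus $|D(e)|<2k$.

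Let $\rho$ bound the number of variables in each proof condition. Choose $\varepsilon$ so that $2k\rho\le\kappa m$. For a tuple $\bar e$ of at most $\rho$ elements, let $D(\bar e)$ be the union of the sets $D(e)$. For a partial assignment $\lambda$, let $\tau^\lambda$ be the product of the $\tau_j$ with $\lambda_j=1$. Commutativity gives $D(\tau^\lambda e)=D(e)$, and $\tau^\lambda e$ depends only on the values of $\lambda$ on $D(e)$.

Say that a property *transfers* if, for all $\bar e$ and all $\lambda\in\mathrm{Sol}(D(\bar e))$, it holds of $\bar e$ on input $L$ exactly when it holds of $\tau^\lambda\bar e$ on input $L_t$. Equality and the relations of the structure transfer, because $\tau^\lambda$ is an automorphism.

Being a fact also transfers. This needs checking only for $[\alpha]$ and $\neg[\alpha]$, where $\alpha$ has the shape of an equation rule of channel $t$, for some $\nu$ and some assignment $z$. Here $D([\alpha])=D_\nu$, so $\sum_j\lambda_j=\beta_\nu$. Therefore
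$$\alpha\in L\iff\sum_jz_j\ne0\iff\sum_j(z_j+\lambda_j)\ne\beta_\nu\iff\tau^\lambda\alpha\in L_t .$$

Transfer is preserved by Boolean connectives. It is also preserved by quantification within $\rho$ variables. Given a witness $e$ on either side, Lemma 5 extends $\lambda$ to some $\lambda'\in\mathrm{Sol}(D(\bar e)\cup D(e))$, and $\tau^{\lambda'}e$ is a witness on the other side.

By induction on stages, every tag transfers. A literal fixed by $\Gamma$ has $D(e)=\emptyset$, so it has the same tags on both inputs. ∎

**Lemma 7.** *If $\mathcal G$ has an obstruction, then neutral constitutions enforcing it have size $2^{\Omega(n)}$.*

*Proof.* Suppose a neutral $K$ with $|K|<2^{\varepsilon n}$ enforces $\mathcal G$, where $n$ is large. Take all keys to be zero, and fix a realisation of the sets $x^i$. For each $i$, Lemma 6 and (O4) give $K_L(x^i)=K_{L_{b(i)}}(x^i)$. The law $L_{b(i)}$ complies by (O1). Transparency and (O2) therefore show that this value is $v_i$. By (O3), $K_L\notin\mathcal G$, which contradicts soundness. ∎

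Without neutrality, the random choices in the obstruction take over the role of the symmetries.

**Lemma 8.** *If $\mathcal G$ has an obstruction and is enforced by constitutions of size polynomial in $n$, then* NP ⊆ P/poly.

*Proof.* We build polynomial-size circuits for the satisfiability of 3-CNF formulas in $k$ variables. Such a formula is described by $N=O(k^3)$ bits.

Arrange $[m]$ as a $k\times k$ grid. The *lines* of channel 1 are the columns, and those of every other channel are the rows. Call a set large if it meets every line. This is a gauge: if a set misses a column, its complement meets every row.

For a formula $\varphi$, the associated test accepts a partial map if both of the following hold:

- the map is constant on each line;
- if its domain meets every line, its $k$ values satisfy $\varphi$.

This test is closed under restriction, and it is void if $\varphi$ is unsatisfiable. For each satisfiable $\varphi$, fix a satisfying assignment, which gives a key.

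For formulas $\varphi_1,\dots,\varphi_d$, there is a law $L(\varphi_1,\dots,\varphi_d)$ with the corresponding behaviour $f_A$, over a vocabulary of size $n=k^{O(1)}$. To obtain it, take one circuit that has the bits of the formulas among its inputs. Represent each such bit by the presence or absence of a rule $\Rightarrow_{\mathsf C}y$. Let $K$ be the constitution for this vocabulary. Unrolling the polynomially many stages of Definition 1 gives a polynomial-size circuit that computes its conclusions from the facts.

A *probe* consists of an index $i$, satisfiable formulas $\varphi_t$ for $t\ne b(i)$, and a possible value $x$ of $x^i$ for their keys. By (O5), this notion does not involve the key of channel $b(i)$. The probe *catches* a formula $\psi$ if, with $\varphi_{b(i)}=\psi$,
$$K_{L(\varphi_1,\dots,\varphi_d)}(x)\ne v_i .$$
For a fixed probe, a polynomial-size circuit checks this condition on input $\psi$. No probe catches an unsatisfiable formula, by (O1), transparency and (O2).

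Let $W$ be any non-empty set of satisfiable formulas. Draw $\varphi_1,\dots,\varphi_d$ independently and uniformly from $W$, and then draw the sets $x^i$ for their keys. By soundness and (O3), the displayed inequality holds with $x=x^i$ for at least one $i$. So for some fixed $i$ it holds with probability at least $1/|I|$.

By (O5), the formula $\varphi_{b(i)}$ is independent of $x^i$ and the other formulas taken together. Fixing those by averaging gives a probe that catches at least $|W|/|I|$ members of $W$.

Begin with all satisfiable formulas, and repeatedly choose such a probe for those not yet caught. After $|I|N$ rounds none remain, since $2^N(1-1/|I|)^{|I|N}<1$. The disjunction of the chosen probes decides satisfiability. ∎

**Theorem 2 (Dichotomy).** *Let $\mathcal G$ be a stable guarantee, with laws and enforcement as in Definitions 2 and 4. The following are equivalent.*

1. *$\mathcal G$ is local and has completion.*
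2. *$\mathcal G$ is enforceable by trial runs.*
3. *$\mathcal G$ is enforced by neutral constitutions of size polynomial in $n$, with one level of nesting, in either variant of [19].*

*If these conditions fail, then in every logic with first-order proof conditions:*

- *neutral constitutions enforcing $\mathcal G$ have size $2^{\Omega(n)}$;*
- *no family of polynomial-size constitutions enforces $\mathcal G$, unless* NP ⊆ P/poly.

*Proof.* Lemma 1 gives $1\Rightarrow2$, and Lemma 4 gives $2\Rightarrow3$. If condition 1 fails, Theorem 1 provides an obstruction. Lemmas 7 and 8 give the two bounds, and the first bound excludes condition 3. ∎

**Example 3.** G1–G3 are enforceable by trial runs. For G1, delete the offending obligations. For G2, use the run in which the protected fact is false. For G3, take the status of $b$ from the run that keeps only the permitted sorts.

G4–G6 are subject to both lower bounds.

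- G4 is not local. A law that imposes $b$ exactly when there is one aggravating circumstance violates it, but all the cubes of that law comply.
- G5 is not local. Take a law that imposes $b$ when exactly one circumstance of a given sort holds, forbids it when exactly two hold, and is otherwise silent.
- G6 lacks completion. Let $\mathsf Ob$ be absent at $\emptyset$ and present at each of the two single sorts. Every value at their union leaves a dependence on both.

The same lemmas give two results that do not need stability.

**Theorem 3 (Arbitrary guarantees).** *Let $\mathcal G$ be any guarantee.*

1. *Suppose that, for two behaviours and some sort, all monotone switches between them comply but some switch does not. Then both lower bounds of Theorem 2 hold for enforcing $\mathcal G$.*
2. *Suppose some behaviour does not comply. Then both bounds hold for abstract review, that is, for constitutions that, given the empty case, prove a designated atom exactly when $f_L\notin\mathcal G$. In the neutral setting this atom is fixed by $\Gamma$.*

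*Proof.* In part 1, Lemma 3 shows that there is a trap. Apply Lemmas 2, 7 and 8.

For part 2, take $g\in\mathcal G$ and $h\notin\mathcal G$. Use the pattern with one diagonal channel that behaves as $h$ when the reading is total and accepted, and as $g$ otherwise. It complies if the test is void. It does not comply if the test has a key, because fixing the board then yields $h$. With the tests of Lemma 8, abstract review therefore decides satisfiability. With the plain and twisted tests, Lemma 6 applies, since the empty set is blind to the channel. ∎

For finitely presented guarantees, the classification is effective and the bounds are tight.

**Proposition 1.** *Let $\mathcal G$ be defined by finitely many comparative conditions. It is decidable from these conditions which side of Theorem 2 it falls on. It is enforced by neutral constitutions of size $2^{O(n)}$, and by polynomial-size constitutions if* NP ⊆ P/poly.

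*Proof.* Completion is a finite check. Suppose $f$ refutes locality through a violation at $x^1,\dots,x^k$. Identify circumstances of the same sort that belong to the same sets $x^i$. The resulting behaviour still violates the condition, its cubes are cubes of $f$, and it has at most $2^k$ circumstances of each sort. So locality is a finite check too.

Fix a compliant constant behaviour. To enforce $\mathcal G$, output $f_L$ if it complies and that constant otherwise. The construction of Lemma 4 does this neutrally in size $2^{O(n)}$, with one run for every case and one rule for every possible violation. Moreover, non-compliance is in NP. If NP ⊆ P/poly, the same output is therefore computed by polynomial-size circuits, which translate into rules as above. ∎

## 7 Related Work

Song and Governatori [23] introduced nested rules into Defeasible Logic, partly to express hypothetical conditions. Governatori and Rotolo [16] used meta-rules for abrogation and annulment. Olivieri et al. [19] supplied the deontic logic used here and the example from which our question arises. These works define the consequences of a given theory, and [19] shows how to compute them. Our question is whether a suitable theory exists at all. The answer gives hypothetical reasoning a central place, since trial runs are hypothetical applications of the law. Treating a normative system as a map from complete cases to outcomes follows Alchourrón and Bulygin [1].

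Soundness and transparency come from computer security. Trial runs are a form of the secure multi-execution of Devriese and Piessens [12], and the enforceability of G2 and G3 is essentially their result. Ngo et al. [18] extended black-box enforcement to further policies. The closest predecessor of our dichotomy is due to Algehed and Flanagan [2]. For noninterference, they show that transparent enforcement is polynomially equivalent to a mechanism based on multi-execution, and that black-box enforcement is exponential in the number of principals. We keep the number of sorts fixed, range over all stable guarantees, and obtain lower bounds for mechanisms that read the program.

Enforcing G4 is also related to local monotonicity reconstruction, introduced by Saks and Seshadhri [21], for which exponential query lower bounds are known [6, 8]. Query bounds do not apply to meta-rules, which receive the whole text. Whether access to a text helps to decide semantic properties is the subject of the black-box hypothesis [7, 17]. Theorem 2 is a result in that spirit for enforcement, and it does not settle that hypothesis.

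Several ingredients are borrowed. Hiding a parity twist from a logic with few variables is the method of Cai, Fürer and Immerman [9], and Atserias and Dawar [4] used it with random equations. Bounding symmetric computation through small supports is due to Anderson and Dawar [3]; our use of subgroup indices follows [5]. The covering argument in Lemma 8 descends from Ko [14]. Dell et al. [11] used a version in which satisfying assignments form part of the advice. The random pair of a vertex and an edge is the non-signalling correlation of Popescu and Rohrlich [20], and completion resembles the corner axiom for nilspaces [10]. What we add is the encoding of mutually hidden keys in comparable cases, and the proof that traps and failed completions account for every failure of trial runs.

## 8 Conclusions and Further Developments

The loophole noticed in [19] can be closed. Indifference is enforceable by a small constitution, provided that review takes place case by case. Detecting exactly which laws contain such a loophole is infeasible, whatever notion of conflict is adopted. For stable guarantees, one level of nesting already enforces everything that neutral constitutions of subexponential size can enforce.

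Three questions remain. For guarantees that are not stable, Theorem 3 gives lower bounds but no complete classification. Our transparency requirement is exact, and allowing changes in a small fraction of cases may move the boundary. Finally, we require compliant laws to be respected as they are written. Meta-rules can also impose obligations on the legislator, for instance to use a prescribed form or to supply a certificate of compliance. It would be useful to know which guarantees then become affordable, and how much longer the laws must be.
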